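# Source Routes or Per-Session Tables: Worst-Case State Bounds for Multipath Sessions with Static Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much state a network must hold to carry traffic at utility-maximizing rates. The two multipath algorithms of Kar, Sarkar and Tassiulas keep, respectively, whole routes at the sources and per-session entries at the routers. We show that in the worst case no encoding does substantially better. We allow arbitrary forwarding rules and header rewriting, but assume static tables and no loss, copying or coding of packets. For every $\delta>0$, there are bounded-degree acyclic networks in which $H$ bits per source and $S$ bits per link serve at most a fraction $O_\delta((H+1)/h)+(S+1)/K^{1-\delta}$ of the sessions. Here $h$ bounds the path length, $K$ bounds the number of sessions at a node, both are polynomial in the network size $N$, and $h\le K^\delta$. We then consider networks where every link has a reverse link of capacity within a factor $\beta$ of its own. For $\varepsilon\le1/4$ and $\Lambda=\beta/\varepsilon$ between $\log N$ and $N$, the average state needed for a fraction $1-\varepsilon$ of the optimal utility is $\Lambda^{\Theta(1+\log(\log N/\log\Lambda))}$ in the worst case.

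**Keywords**

Multipath Rate Control, Compact Routing, Forwarding State, Lower Bounds.

## I. INTRODUCTION

A multipath rate control algorithm decides how much traffic each session sends and where that traffic goes. Once the algorithm has converged, these decisions must be stored somewhere. The amount and location of this state largely determine whether the algorithm can be used in a big network.

Kar, Sarkar and Tassiulas [1] gave two algorithms that maximize the total utility of multipath sessions. In their end-to-end algorithm, routers keep nothing about individual sessions, but each source knows its paths and specifies the path of every packet. In their hop-by-hop algorithm, sources know no paths, but each router keeps an entry for every session crossing it. They observe that the second algorithm moves a burden from the end-hosts to the routers, and suggest aggregating state in backbones. This leaves a basic question: can the burden be removed, or only moved?

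There is reason to hope that it can be removed. A network of size $N$ is described by $O(\log N)$ bits per link, however many sessions it carries. Small tables therefore have room, collectively, for many copies of the whole network. A packet could gather encoded pieces of this description as it travels, helped by a short hint from its source. A lower bound has to exclude all such methods, and counting networks does not do so.

In this paper, we answer the question for static forwarding tables in two cases.

The first case is that of unidirectional links, as in [1]. Here the burden can, in the worst case, only be moved. We construct networks with paths of at most $h$ links and at most $K$ sessions per node, where $N^{\Omega(1)}\le h\le K^\delta$. Serving a constant fraction of their sessions takes $\Omega(h)$ bits per source or $\Omega(K^{1-\delta})$ bits per link. In these networks, dividing the sessions between source routing and per-session tables gives nearly the best possible tradeoff.

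The second case is that of duplex links. Here we determine the required state up to a constant in the exponent, provided that the ratio of link asymmetry to tolerated loss lies between $\log N$ and $N$. With symmetric links, for example, losing a fraction $1/\log N$ of the utility brings the state down to $(\log N)^{\Theta(\log\log N)}$, whereas exact optimality still requires $N^{\Omega(1)}$.

The lower bounds are unconditional. They combine graphs with unique paths [9], [10] with the set systems of Nisan and Wigderson [15]. The upper bound builds on compact oblivious routing [8] and on ideas from hopsets [11], [12].

Section II treats unidirectional links and Section III treats duplex links. We compare our results with earlier work in Section IV and conclude in Section V. The proofs are in the appendices. All logarithms are to base 2.

## II. FORWARDING STATE WITH UNIDIRECTIONAL LINKS

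### A. Problem Formulation

A network consists of a directed graph $(V,L)$ without parallel links, positive integer capacities $c_l$, and a set $J$ of sessions. Session $j$ has a source, a destination, and a nonnegative, nondecreasing, continuous, concave utility $U_j$. The *size* of the network is the largest of $|V|$, $|L|$, $|J|$ and the capacities. Let $P_j$ be the set of all paths of session $j$. We write $U^*$ for the optimal value of

$$\mathbf P:\quad \text{maximize }\sum_{j\in J}U_j\Big(\sum_{p\in P_j}y_p\Big)\quad\text{subject to}\quad \sum_{p\ni l}y_p\le c_l\ \ \forall l\in L,\qquad y\ge0 .$$

A *forwarding rule* is a possibly randomized function that a node applies to each packet. Its inputs are:

- the node's name, and its incident links and their capacities;
- the node's *table* $T_v$, which is a bit string;
- the link on which the packet arrived;
- the name and endpoints of the packet's session;
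- the packet's *header*, which is a bit string.

The rule either stops the packet or outputs a next link and a new header. There is no limit on its computation.

The rule is fixed first. A *scheme* is then chosen with full knowledge of the network. It specifies the tables and, for each session, finitely many initial headers with a positive rate for each. A packet sent with one of these headers must stop at its destination with probability one. The load of a link is the sum, over initial headers, of the rate times the expected number of traversals. It must not exceed the capacity. A session is *served* if its total rate is positive.

Let $H_j$ be the length of the longest initial header of session $j$, or zero if it has none. We measure state by

$$S=\frac1{|L|}\sum_{v\in V}|T_v|,\qquad H=\frac1{|J|}\sum_{j\in J}H_j .$$

Only the initial header is charged, so a packet may copy every table it passes. A lower bound on $H$ also applies to source memory. Indeed, a source that generates headers from stored bits by a fixed program can be modelled by sending those bits as the initial header.

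### B. A Family of Networks

Next we describe the networks used in the lower bound. A packet in them must repeatedly choose a lane, and only one lane is open at its far end.

Fix $\theta\in(0,1)$ and positive integers $w,q,R$. Put $m=2^w$, $K=2^{qw}$ and $d=\lceil2^{3/\theta}\rceil w$. Choose sets $A_0,\dots,A_m\subset\{1,\dots,d\}$ of size $w$, any two of which share at most $\theta w$ elements (Lemma 4). Write $\bar A_i$ for the complement of $A_i$.

Let $\varphi(u)=(u,u^2)$. For integers $0\le u,u_1,\dots,u_m<a$,

$$\sum_{i=1}^m\varphi(u_i)\equiv m\varphi(u)\pmod{ma^2}\quad\Longrightarrow\quad u_1=\dots=u_m=u. \tag{1}$$

To see this, note that all coordinates on both sides lie in $[0,ma^2)$. The congruence is therefore an equality, and it gives $\sum_i(u_i-u)^2=0$.

*Registers.* A *direction* is a string $u\in\{0,1\}^d$, also read as an integer. A *position* is a pair $z$ of integers modulo $m4^d$. At time $i$, a *register* holds a position and a bit string indexed by $\bar A_i$. For every $z$ and $u$, it can move from time $i-1$ to time $i$ by

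$$(z,\ u|_{\bar A_{i-1}})\ \longrightarrow\ (z+\varphi(u),\ u|_{\bar A_i}).$$

A *state* is the content of $q$ registers. Let $W$ be the number of states at any one time.

Let $D_i$ be the graph with layers $0,\dots,q$ whose links into layer $t$ are the moves of register $t$ from time $i-1$ to time $i$. Each layer has $W$ nodes, and all in- and out-degrees are at most $m$.

*The graph $G_1$.* There is a *hub* $(i,x)$ for every $0\le i\le m$ and every state $x$ at time $i$. Between times $i-1$ and $i$ there are $R$ disjoint copies of $D_i$, called *lanes*. Hub $(i-1,x)$ has a link to node $x$ of the first layer of each lane. Node $x$ of the last layer of each lane has a link, called a *gate*, to hub $(i,x)$.

Each hub $(i,x)$ with $i\ge1$ has a *secret* $\xi_i(x)\in\{1,\dots,R\}$. All gates into this hub are deleted except that of lane $\xi_i(x)$. Node names do not depend on the secrets.

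*Sessions.* There is one session for each tuple $\omega=(z_t,u_t)_{t\le q}$ of positions and directions. Its state and its *key* at time $i$ are

$$x_i(\omega)=\big(z_t+i\varphi(u_t),\ u_t|_{\bar A_i}\big)_{t\le q},\qquad \kappa_i(\omega)=\big(u_t|_{A_i}\big)_{t\le q}.$$

It goes from hub $(0,x_0(\omega))$ to hub $(m,x_m(\omega))$. Its *corridor* consists of the hubs $(i,x_i(\omega))$ and, in every lane, the nodes and links obtained by moving with directions $u_1,\dots,u_q$.

The construction has three properties.

**(a)** Each session has exactly one path. It stays in the corridor and takes lane $\xi_i(x_i(\omega))$ at step $i$. This follows by applying (1) to each register.

**(b)** For each $i$, the map $\omega\mapsto(x_i(\omega),\kappa_i(\omega))$ is a bijection from sessions to pairs of a state and a key. Likewise, every node lies in exactly $K$ corridors, since it leaves exactly $w$ bits of each direction unspecified.

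**(c)** Suppose that no register of a node is at time $i$. Then the sessions whose corridors contain this node take at most a fraction $K^{-(1-\theta)}$ of the values of $\kappa_i$. This is because a register at time $i'\ne i$ reveals its direction on $A_i\setminus A_{i'}$.

### C. Lower Bound

**Theorem 1:** *For every $\delta\in(0,1)$ there are constants $C,c>0$ with the following property. For all large $N$ there are integers $h,K$ with $N^c\le h\le K^\delta$ such that, for every forwarding rule, some acyclic network of size at most $N$ satisfies:*

1. *All in- and out-degrees are at most two, no path has more than $h$ links, and at most $K$ sessions have a path through any one node.*
2. *It is feasible in $\mathbf P$ to give every session rate one.*
3. *Every scheme serves a fraction of the sessions that is at most*

$$C\,\frac{H+1}{h}+\frac{S+1}{K^{1-\delta}}. \tag{2}$$

*With $U_j(x)=\min(x,1)$, the expression (2) also bounds the achieved utility divided by $U^*$.*

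The theorem is proved in Appendix II. The reason behind it is as follows. By (b), the sessions with a given value of $\kappa_i$ need, between them, every secret of time $i$. By (c), they have seen only a tiny fraction of the tables when they must choose a lane. Each such fraction must therefore hold the secrets afresh. The initial header can help, but its information has to be divided among $m$ successive choices.

### D. Matching Schemes

In these networks, a source route takes one bit per link, and a table entry for one session takes $O(\log N)$ bits. Give table entries to the fraction $\alpha_2$ of sessions with the shortest paths, and source routes to another fraction $\alpha_1$. This serves a fraction $\alpha_1+\alpha_2$ with

$$H\le\alpha_1h,\qquad S=O(\alpha_2K\log N).$$

The dependence of (2) on $H$ is thus tight up to a constant, and its dependence on $S$ is tight up to a factor $O(K^\delta\log N)$.

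### E. Discussion

Theorem 1 applies to any rate control algorithm whose steady state is a scheme in the above sense. This includes aggregation by destination, label swapping, label stacks and hashing. Node labels chosen by the designer are also covered, since they can be placed in tables and headers.

If $S$ and $H$ are both $N^{o(1)}$, then all but a fraction $N^{-\Omega(1)}$ of the sessions receive nothing. This remains true if the rule is designed for the graph with all gates present, because the proof varies only the secrets.

## III. FORWARDING STATE WITH DUPLEX LINKS

When links have reverse links, a packet can recover from a wrong turn at some cost in bandwidth. In this section, we determine how much state this saves.

### A. Problem Formulation

Let $\beta$ be a positive integer. A network is *$\beta$-duplex* if each link $l$ has a reverse link $\bar l$ with $c_{\bar l}\le\beta c_l$. We seek utility $(1-\varepsilon)U^*$ in networks of size at most $N$, where $0<\varepsilon\le1/4$. Throughout this section, we assume

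$$\Lambda=\frac\beta\varepsilon\in[\log N,\ N],\qquad\text{and set}\qquad k=1+\Big\lceil\log\frac{\log N}{\log\Lambda}\Big\rceil. \tag{3}$$

### B. A Forwarding Rule

The header is a stack of *letters*. A node removes the top letter and executes it. There are three kinds of letters.

- A *link*: send the packet over this link.
- A *jump* to a node: carry the packet there by the compact oblivious routing of [8] (Lemma 6).
- A *tunnel*: look up a word of letters in the local table and push it on the stack.

The packet stops when the stack is empty. Jumps need little state but waste bandwidth. We use them to move packets within well-connected clusters, so that many sessions can share a few tunnels between clusters.

### C. Upper and Lower Bounds

**Theorem 2:** *Assume (3). With the above rule, every $\beta$-duplex network of size at most $N$ has a scheme of utility at least $(1-\varepsilon)U^*$ with $S\le\Lambda^{O(k)}$. Every header has length at most $\Lambda^{O(k)}$ at all times, and the sessions use at most $|J|+|L|$ initial headers in total.*

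**Theorem 3:** *Assume (3), and let $N$ be large. For every forwarding rule, there is a $\beta$-duplex network of size at most $N$ in which every scheme of utility at least $(1-\varepsilon)U^*$ has $\max(S,H)\ge\Lambda^{\Omega(k)}$.*

The implied constants are absolute. The theorems are proved in Appendices III and IV.

### D. Discussion

Up to constants in the exponent, asymmetry and accuracy affect the state only through $\beta/\varepsilon$, and the simple stack rule is the best of all rules. Within the range (3), the required state is $N^{o(1)}$ if and only if $\beta/\varepsilon=N^{o(1)}$. Taking $\beta=1$ and $\varepsilon=1/N$ shows that the exact optimum sought in [1] requires polynomial state even with symmetric links.

Theorem 2 is an existence result. Its construction is centralized, and it bounds the average table size rather than the largest one.

## IV. RELATED WORK

Multipath utility maximization has been studied in [1]–[3] and many later papers, mainly with regard to convergence. The state used by an algorithm is usually read off from its description. We are concerned instead with the state that every algorithm needs.

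Compact routing relates table size to path length [4]–[6]. Its classical lower bounds either use dense graphs, where the bound is comparable to the size of the graph, or assume that a packet starts with only a short name for its destination. Lower bounds on rewritable header bits are known for failover routing in directed graphs [18], [19], but there the tables are fixed before the failures occur. In our model, tables and initial headers are both chosen after the secrets are known. We know of no earlier polynomial lower bound for bounded-degree networks with this freedom.

Räcke and Schmid [7], and Czerner and Räcke [8], achieve polylogarithmic state in undirected networks at a polylogarithmic loss in congestion. The latter ask how much loss compactness forces when the demands are known. Theorems 2 and 3 answer this question, in the range (3), for the version in which sources may choose their headers. Our upper bound does not apply when the initial header must be a destination label.

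Hesse [9] proved polynomial lower bounds for adding shortcuts to directed graphs. Abboud, Bodwin and Pettie [10] proved lower bounds for approximate hopsets by nesting graphs with unique paths. Directions in convex position, the product of several registers, and the nesting in Appendix IV come from this line of work. Shortcut and hopset bounds restrict routes that are assembled from stored paths. To exclude arbitrary encodings, we split the nodes according to a Nisan–Wigderson design [15]. As in [15], small intersections make earlier information cheap to describe.

Haeupler et al. [13] represent multicommodity flows by few steps in an enlarged graph. A later construction [14] achieves length factor $1+\varepsilon$ with $N^{o(1)}$ steps and congestion factor $N^{o(1)}$, and is the closest predecessor of Theorem 2. Passing directly between large clusters is an idea of Cohen [11], also used in [14]. Doubly exponential cluster sizes are familiar from near-optimal hopsets [12], and our partitions use the usual repeated removal of sparse cuts [17].

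## V. DISCUSSION AND CONCLUSION

In this paper, we studied the forwarding state behind optimization based multipath rate control. With unidirectional links, there are networks in which the two designs of [1] and their mixtures are nearly the only options. With duplex links, a small loss of utility permits a large saving, which we determined up to a constant in the exponent in the range (3).

Some questions remain open. The exponent $c$ in Theorem 1 is small, and we have shown near-tightness only when $h$ is a small power of $K$. For symmetric links and constant $\varepsilon$, Theorem 2 gives $(\log N)^{O(\log\log N)}$ state, but Theorem 3 does not exclude polylogarithmic state. Finally, our lower bounds do not cover network coding, tables updated by passing packets, or rates averaged over a sequence of different schemes.

## APPENDIX I: PRELIMINARY RESULTS

**Lemma 4** (cf. [15]): *The sets $A_0,\dots,A_m$ of Section II-B exist.*

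*Proof:* Divide $\{1,\dots,d\}$ into $w$ blocks of size $D=\lceil2^{3/\theta}\rceil$, and consider sets with one element in each block. A random such set meets a given one in more than $\theta w$ elements with probability at most $2^wD^{-\theta w}\le4^{-w}$. Since $m4^{-w}<1$, the sets can be chosen one at a time. $\square$

The next two results concern undirected graphs with at most $N$ nodes. A routing has *congestion* $\alpha$ if it loads each edge by at most $\alpha$ times its capacity.

**Lemma 5** [16]: *There is $\chi=O(\log N)$ such that, if the demand across every cut is at most $\alpha$ times the capacity of the cut, then the demand can be routed with congestion $\chi\alpha$.*

**Lemma 6** (Theorem 12 of [8]): *There is $\rho=(\log N)^{O(1)}$ such that every connected graph with integer capacities at most $2N$ has a randomized method of routing between all pairs of nodes with these properties. Node labels and headers have at most $\rho$ bits, and tables have at most $\rho$ bits per incident edge. Any demand that can be routed with congestion $\alpha$ is routed by this method with congestion $\rho\alpha$, in terms of expected loads.*

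We also use Carathéodory's theorem in the following form. If $n$ linear equations have a nonnegative solution, then they have one with at most $n$ nonzero entries.

We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information. A string $T$ has a prefix-free encoding of length $2|T|+1$, so a random string satisfies $\mathrm{Ent}(T)\le2\mathbb E|T|+1$. If an extra value $\bot$ of length zero is allowed, the bound is $2\mathbb E|T|+2$.

## APPENDIX II: PROOF OF THEOREM 1

We first prove an inequality in a form that will also be used for Theorem 3.

Let $\Omega$ be a set of sessions. Let $\xi_i(x)$, for $1\le i\le n$ and $1\le x\le W$, be independent secrets, each uniform on a finite set. We call $i$ the *address* of the secret. Suppose that each session has a value $x_i(\omega)$, a key $\kappa_i(\omega)$ and a set $V_i(\omega)$ of *visible* nodes at each address, such that:

- **(A1)** The map $\omega\mapsto(x_i(\omega),\kappa_i(\omega))$ is a bijection onto the product of $\{1,\dots,W\}$ and a set of keys.
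- **(A2)** $V_i(\omega)\subseteq V_{i+1}(\omega)$.
- **(A3)** For each $i$ and each node $v$, the sessions with $v\in V_i(\omega)$ take at most a fraction $\gamma$ of the values of $\kappa_i$.

Let $T_v$ and $\sigma_\omega$ be arbitrary functions of all the secrets. Put $Z_{\omega i}=\xi_i(x_i(\omega))$. Let $F_{\omega i}$ consist of the tables of the nodes in $V_i(\omega)$, together with $\xi_{<i}$, the collection of all secrets with addresses below $i$.

**Lemma 7:** *Under (A1)–(A3),*

$$\frac1{|\Omega|}\sum_{\omega}\sum_{i=1}^n I(Z_{\omega i};\sigma_\omega,F_{\omega i})\ \le\ \frac1{|\Omega|}\sum_\omega\mathrm{Ent}(\sigma_\omega)+\frac{n\gamma}{W}\sum_v\mathrm{Ent}(T_v). \tag{4}$$

*Proof:* By the chain rule, each term on the left equals $I(Z_{\omega i};\sigma_\omega\mid F_{\omega i})+I(Z_{\omega i};F_{\omega i})$.

By (A2), $F_{\omega,i+1}$ determines $F_{\omega i}$ and $Z_{\omega i}$. For $i=n$, take $F_{\omega,n+1}$ to consist of all the secrets. Hence

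$$I(Z_{\omega i};\sigma_\omega\mid F_{\omega i})\le\mathrm{Ent}(\sigma_\omega\mid F_{\omega i})-\mathrm{Ent}(\sigma_\omega\mid F_{\omega,i+1}).$$

The sum of these terms over $i$ is at most $\mathrm{Ent}(\sigma_\omega)$.

Now fix $i$ and a key $g$. Let $T^g$ list the tables of all nodes visible at $i$ to some session with key $g$. By (A1), these sessions correspond one-to-one to the values of $x$. Since the secrets are independent,

$$\sum_{\omega:\,\kappa_i(\omega)=g}I(Z_{\omega i};F_{\omega i})\le\sum_xI(\xi_i(x);T^g,\xi_{<i})\le I(\xi_i;T^g,\xi_{<i})=I(\xi_i;T^g\mid\xi_{<i})\le\mathrm{Ent}(T^g).$$

By subadditivity and (A3), the average of $\mathrm{Ent}(T^g)$ over $g$ is at most $\gamma\sum_v\mathrm{Ent}(T_v)$. Dividing by $W$ and summing over $i$ gives the last term of (4). $\square$

**Proof of Theorem 1:** Take $G_1$ with $\theta=\delta/2$, $q=\lceil8/\delta\rceil$ and $R=m$. Before gates are deleted, it has

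$$e_1=mWR(qm+2)\le3qm^3W$$

links. At that stage, replace each node by a binary in-tree and a binary out-tree with a common root, so that all in- and out-degrees become at most two. The trees have depth at most $w$. The result has at most $2e_1$ nodes and $3e_1$ links. Now delete the closed gates, and give every link capacity $K$.

No path is longer than $h=4(q+2)mw$. Together with (a) and (b), this gives statements 1 and 2. The size is at most $2^{C_0w}$ for some $C_0$ depending only on $\delta$. Choose $w=\lfloor(\log N)/C_0\rfloor$. Since $K^\delta\ge m^8$, we have $N^c\le h\le K^\delta$ for a suitable $c$ and all large $N$.

Suppose that for every choice of secrets some scheme violates (2). Select one such scheme for each choice, and draw the secrets uniformly. Let $\bar\alpha,\bar H,\bar S$ be the expectations of the served fraction, $H$ and $S$.

We regard the two trees of a node of $G_1$ as one node, whose table is the list of their tables. Let $V_i(\omega)$ be the part of the corridor up to and including hub $(i-1,x_{i-1}(\omega))$. By (b) and (c), conditions (A1)–(A3) hold with $n=m$ and $\gamma=K^{-(1-\theta)}$. Let $\sigma_\omega$ be one initial header of $\omega$ if it is served, and $\bot$ otherwise.

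Until a packet leaves $V_i(\omega)$, the distribution of its trajectory depends only on $\sigma_\omega$ and $F_{\omega i}$. Here we use the fact that all gates incident to $V_i(\omega)$ have addresses below $i$. If $\omega$ is served, then by (a) the packet leaves by lane $Z_{\omega i}$ with probability one. Thus $(\sigma_\omega,F_{\omega i})$ determines $Z_{\omega i}$ whenever $\sigma_\omega\ne\bot$. Since $Z_{\omega i}$ is uniform on $2^w$ values,

$$I(Z_{\omega i};\sigma_\omega,F_{\omega i})\ge w\Pr[\omega\text{ is served}].$$

Moreover, $\sum_v\mathrm{Ent}(T_v)\le(6\bar S+2)e_1\le18qm^3W(\bar S+1)$. Lemma 7 now gives

$$\bar\alpha\le\frac{2(\bar H+1)}{mw}+\frac{18qm^3(\bar S+1)}{K^{1-\delta/2}}.$$

For large $w$ we have $18qm^3\le m^4\le K^{\delta/2}$. So (2) holds in expectation with $C=8(q+2)$, although every selected scheme violates it. This is a contradiction.

Finally, if $U_j(x)=\min(x,1)$, then $U^*=|J|$ and the utility of a scheme is at most the number of sessions it serves. $\square$

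## APPENDIX III: PROOF OF THEOREM 2

We treat connected components separately, so we may assume that the network is connected and $|V|\le|L|$. Let $\bar G$ be the undirected graph with an edge $e=\{l,\bar l\}$ of capacity $u_e=c_l+c_{\bar l}$ for each pair of links. Note that $u_e\le2\beta c_l$. Jumps use Lemma 6 on $\bar G$. We take $\chi,\rho\ge1$.

Each letter has a start node and an end node. Executing it produces a random walk between them, whose expected link traversals form the *load vector* of the letter. A *route* is a word of consecutive letters from the source of a session to its destination.

We maintain a finite family of routes with rates, starting from an optimal solution of $\mathbf P$. A route is *long* if it has at least $2M$ letters, where $M$ is defined below. Let $\Psi$ be the sum of rate times length over the long routes. Initially $\Psi\le\sum_lc_l\le N^2$.

Choose $\tau=O(\log N)$ with $(5/8)^\tau N^2\le\varepsilon/(4\beta\rho)$, and set

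$$\psi=16\Lambda\rho\chi k\tau,\qquad\Gamma=\psi\log N,\qquad B=\lceil80k\Gamma\rceil,\qquad M=B^k,\qquad b_t=B^{k-t}.$$

Since $\Lambda\ge\log N$, we have $M\le\Lambda^{O(k)}$.

**Lemma 8:** *Suppose that every link $l$ has load at most $2c_l$. Then the routes can be changed, keeping all session rates, so that $\Psi$ falls to at most $5\Psi/8$ and the load of each link $l$ rises by at most $\varepsilon c_l/(2\tau)$. The change creates at most $4k\Lambda|L|$ tunnels, each a word of at most $M$ existing letters.*

*Proof:* Cut each long route into *chunks* of $M$ letters and a shorter remainder. Let $Y$ be the total rate of the chunks, so that $MY\ge\Psi/2$. All counts below are weighted by rate. A random choice is implemented by splitting the rate of a route among the outcomes.

The end nodes of the letters of a chunk, in order, are its $M$ *marks*. Let $\mu(v)$ count the marks at $v$, so that $\mu(V)=MY$. Regard each letter $a$ as an undirected edge whose capacity $f_a$ counts its occurrences in chunks.

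*Step 1: Clusters.* Start from $\mathcal P_0=\{V\}$. For $t=1,\dots,k$, obtain $\mathcal P_t$ from $\mathcal P_{t-1}$ by splitting clusters along violating cuts until every cluster $C$ satisfies

$$f(A,C\setminus A)\ge\frac{\psi}{b_t}\min\{\mu(A),\mu(C\setminus A)\}\qquad\forall A\subset C. \tag{5}$$

Charge each cut to the $\mu$-weight of its side with fewer nodes. A node is charged at most $\log N$ times. The capacity cut at level $t$ is therefore at most $\Gamma MY/b_t=\Gamma B^tY$.

Call a cluster $C'\in\mathcal P_t$ with parent $C\in\mathcal P_{t-1}$ *large* if $|C'|\ge\sqrt{|C|/\Lambda}$. The parent then has at most $\Lambda|C|$ ordered pairs of large children.

Every node lies in a large cluster at some level. Otherwise its clusters $C_0\supseteq\dots\supseteq C_k$ would satisfy $|C_{k-1}|\le N^{2^{1-k}}\le\Lambda$, and hence $|C_k|<1$.

*Step 2: Spans.* We select disjoint runs of marks, called *spans*, for $t=1,\dots,k$ in turn. A level-$t$ *stretch* is a maximal run of marks in a chunk that lies in one cluster of $\mathcal P_{t-1}$ and avoids all earlier spans.

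In each stretch, consider the marks lying in large clusters of $\mathcal P_t$. If there are at least $2b_t$ of them, choose one uniformly from the first $b_t$ and one uniformly from the last $b_t$. The run between these two marks, inclusive, is a level-$t$ span. It *covers* the letters joining its marks. A given mark is an end of a level-$t$ span with probability at most $1/b_t$.

Let $n_t$ count the level-$t$ stretches. Each begins at the start of a chunk, after a cut letter, or after an earlier span. Hence

$$n_t\le Y+\sum_{s<t}\Gamma B^sY+\sum_{s<t}n_s ,$$

and induction gives $n_t\le4\Gamma B^{t-1}Y$.

In a level-$t$ stretch, at most $2b_t$ marks in large clusters end an uncovered letter. Every uncovered letter is counted in this way at some level. Indeed, at a level where its end mark is in a large cluster, that mark either lies in a stretch or is the first mark of an earlier span, in which case it was counted earlier.

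Replacing each span by three letters will therefore leave at most

$$\sum_t(2b_t+3)n_t\le\frac{20k\Gamma MY}{B}\le\frac{MY}4$$

letters in the chunks. This reduces $\Psi$ to at most $\Psi-\frac34MY\le\frac58\Psi$.

*Step 3: Tunnels.* The *class* of a span consists of its level and the clusters of its first and last marks at that level. There are at most $k\Lambda|V|$ classes. Assign new nonnegative rates to the spans while preserving:

- the total rate of each class;
- the total load that the covered words put on each link;
- for each level and node, the total rate of spans starting there and of spans ending there.

These are at most $k\Lambda|V|+|L|+2k|V|\le4k\Lambda|L|$ equations. By Carathéodory's theorem, they have a solution with at most this many nonzero rates. Store the word of each span with nonzero new rate as a tunnel at its start node.

Replace each original span by three letters: a jump to the start of a tunnel, that tunnel, and a jump to the end of the original span. The tunnel is drawn from the same class, with probability proportional to its new rate. The tunnels then produce exactly the load that the spans did. It remains to bound the load of the new jumps.

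*Step 4: Jumps.* A level-$t$ jump has both ends in one cluster of $\mathcal P_t$. By the third group of equations, node $v$ sends at most $\mu(v)/b_t$ of these jumps and receives at most as much. By (5), their demand across any cut of a cluster is at most $2/\psi$ times its $f$-capacity.

Apply Lemma 5 in each cluster and sum over the levels. This routes all new jumps over the letters, with load at most $(2\chi k/\psi)f_a$ on letter $a$. Now replace each letter by its random walk, reversed if necessary. The present loads are at most $2c_l$, so we obtain a routing in $\bar G$ with congestion $4\chi k/\psi$. By Lemma 6, the actual jumps add at most

$$\rho\,\frac{4\chi k}{\psi}\,u_e\le\frac{8\beta\rho\chi k}{\psi}\,c_l=\frac{\varepsilon c_l}{2\tau}$$

to link $l$. $\square$

**Proof of Theorem 2:** Apply Lemma 8 up to $\tau$ times, stopping if no long route remains. The loads stay at most $(1+\varepsilon/2)c_l$.

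The remaining long routes have total rate at most $\varepsilon/(4\beta\rho)$. Since capacities are at least one, their demand can be routed in $\bar G$ with at most this congestion. Replacing each of them by a single jump thus adds at most $\varepsilon c_l/2$ to each link.

Multiply all rates by $1-\varepsilon$. The loads are now feasible, and concavity and nonnegativity give utility at least $(1-\varepsilon)U^*$. Applying Carathéodory's theorem to the session rates and link loads leaves at most $|J|+|L|$ routes, which we use as initial headers.

A letter takes $(\log N)^{O(1)}$ bits. Routes have fewer than $2M$ letters and tunnels are nested at most $\tau$ deep, so a stack holds at most $(\tau+2)M$ letters. The tables hold at most $4k\Lambda\tau M|L|$ letters, besides the tables of Lemma 6. Both bounds of $\Lambda^{O(k)}$ follow. $\square$

## APPENDIX IV: PROOF OF THEOREM 3

**Lemma 9:** *There is an absolute constant $C_1\ge2$ with the following property. Let $m=2^w\ge256$ and $r\ge1$ satisfy $10r<m$ and $m^4\le\Lambda$. For every forwarding rule, some $\beta$-duplex network of size at most $m^{C_1^r}$ requires $\max(S,H)>m^r/64$ for utility $(1-\varepsilon)U^*$.*

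*Proof:* Take $\theta=1/2$, $q=10r$ and $R=2$ in Section II-B, so that $K=m^{10r}$. We do not reduce the degrees.

*Step 1: Nested graphs.* We define $G_2,\dots,G_r$ recursively. The *entries* and *exits* of $G_j$ are its hubs at times $0$ and $m$. There are $a_j$ of each, numbered from zero, where $a_1=W$. Let $Y_j$ be the set of pairs of integers modulo $ma_{j-1}^2$. For $j\ge2$, the graph $G_j$ has the following parts.

- There is a hub $(i,x,y,y')$ for each $0\le i\le m$, each state $x$ at time $i$, and all $y,y'\in Y_j$.
- For each such quadruple with $i\ge1$, there is a copy $[i,x,y,y']$ of $G_{j-1}$ with its own secrets.
- For each $i\ge1$, all $y,y'$, and each entry $s$ of $G_{j-1}$, there is a copy of $D_i$ called the *feeder* $(i,y,y',s)$. Node $x$ of its last layer is identified with entry $s$ of $[i,x,y,y']$.
- For each entry $s$, hub $(i-1,x,y,y')$ has a link to node $x$ of the first layer of feeder $(i,y+\varphi(s),y',s)$.
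- Exit $t$ of $[i,x,y,y']$ has a link to hub $(i,x,y,y'+\varphi(t))$.

Links outside the copies of $G_{j-1}$ have *level* $j$. Links of $G_1$ have level 1.

A session of $G_j$ is a tuple $(\eta,y,y',\omega')$. Here $\eta$ is a session of $G_1$, called the *level-$j$ component*, and $\omega'$ is a session of $G_{j-1}$, say from $s$ to $t$. The corridor runs through the hubs

$$\big(i,\ x_i(\eta),\ y+i\varphi(s),\ y'+i\varphi(t)\big),\qquad i=0,\dots,m,$$

the first and last of which are the source and destination. It crosses the feeders with the directions of $\eta$, and crosses each copy of $G_{j-1}$ by the corridor of $\omega'$. A session of $G_1$ is its own level-1 component.

Applying (1) to the registers and to $y,y'$ gives the following property.

**(a′)** Suppose that a walk in $G_j$ from source to destination traverses level-$j$ links only forwards. Then it uses exactly the level-$j$ links of the corridor, whatever it does inside the copies of $G_{j-1}$. In particular, it enters each of $m$ copies at $s$ and leaves at $t$.

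Let $\Omega$ be the set of sessions of $G_r$. Put $W_r=a_1\cdots a_r$, so that $|\Omega|=W_rK^r$. Let $e_j$ count the links of $G_j$ with all gates present. Since $qm+3\le m^2$, we have $e_1\le2m^3a_1$ and

$$e_j\le ma_j\big(e_{j-1}+(qm+2)a_{j-1}\big)\le m^3a_je_{j-1}.$$

Hence

$$e_r\le2m^{3r}W_r\le|\Omega|/2. \tag{6}$$

Also $W=m^{O(r)}$ and $a_j=Wm^4a_{j-1}^8\le a_{j-1}^{13}$. Therefore $2m^4|\Omega|\le m^{C_1^r}$ for an absolute constant $C_1$.

*Step 2: Addresses and visibility.* The address $\mathbf i=(i_r,\dots,i_1)\in\{1,\dots,m\}^r$ of a secret lists the time indices of the copies containing it, followed by the time of its hub. Order the addresses lexicographically.

Each address has $W_r$ secrets, and a corridor meets exactly one of them. The *decision hub* is the hub of the corridor at which the lane for that secret is chosen. The key of $\omega$ at $\mathbf i$ lists, for each $j$, the key $\kappa_{i_j}$ of its level-$j$ component.

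Condition (A1) follows by induction from (b). Indeed, for fixed $\omega'$, the triple $(\eta,y,y')$ corresponds bijectively to the pair consisting of the copy visited at time $i_j$ and the key $\kappa_{i_j}(\eta)$.

Let $V_{\mathbf i}(\omega)$ contain the corridor up to and including the decision hub. Add all nodes of every copy of any $G_j$ that the corridor has already left. Then (A2) holds.

For (A3), let $v$ be visible. Consider the smallest copy of some $G_j$ that contains both $v$ and the decision hub. There are two cases.

*Case 1:* Within this copy, $v$ lies no later than the hubs of time $i_j-1$. Then $v$, or the copy of $G_{j-1}$ containing it, is labelled by registers of the level-$j$ component, all at times below $i_j$.

*Case 2:* We have $j\ge2$, and $v$ lies in a feeder of time $i_j$. The feeder is labelled by an entry $s$, which gives the registers of the level-$(j-1)$ component at time $0\ne i_{j-1}$.

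The level $j$ and the case depend only on $v$ and $\mathbf i$, since they can be read from the time indices. Thus (c) gives (A3) with $\gamma=K^{-1/2}=m^{-5r}$. Note also that all gates incident to visible nodes have earlier addresses.

*Step 3: Capacities and utilities.* Let $\nu_l$ be the number of corridors containing link $l$. Every link lies in some corridor, so $\nu_l\ge1$. Put $b=\min(\beta,m^4)$, so that $b/\varepsilon\ge m^4$. Give each link $l$ capacity $b\nu_l$, and add a reverse link of capacity $\nu_l$.

If $l$ has level $j$, its reverse link has level $j$ and *price* $p_l=m^{j-r}$. Let $\Pi=\sum_lp_l\nu_l$. A corridor meets $m^{r-j}$ copies of $G_j$, and has at most $2m(q+2)$ level-$j$ links in each. Hence

$$\Pi\le2rm(q+2)|\Omega|\le m^3|\Omega|/4. \tag{7}$$

Give each session of $\Omega$ the utility $\min(x,b)/(b|\Omega|)$. For each forward link $l$, add a *local session* from its end node to its start node, with utility $p_l\min(x,\nu_l)/\Pi$.

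Each of the two kinds of session has total utility at most one, and both can attain one simultaneously. So $U^*=2$. By (6), $|J|\le2|\Omega|$, and the network has size at most $2m^4|\Omega|\le m^{C_1^r}$.

Consider a scheme of utility at least $(1-\varepsilon)U^*$. Each kind of session then has utility at least $1-2\varepsilon$. Say that a packet *pays* the price of each reverse link it traverses. The capacities limit the total rate of payment to $\Pi$.

A packet of the local session of a level-$j$ link must use a reverse link of level at least $j$. This is because the forward links of level at least $j$ remain acyclic when all copies of $G_{j-1}$ are contracted (for $j=1$, nothing is contracted). The local sessions thus pay at least $(1-2\varepsilon)\Pi$, leaving at most $2\varepsilon\Pi$ for $\Omega$.

Call $\omega\in\Omega$ *good* if one of its initial headers has expected payment at most $1/10$. By (7), the other sessions of $\Omega$ have total rate at most $20\varepsilon\Pi\le b|\Omega|/4$, and hence utility at most $1/4$. Since $1-2\varepsilon\ge1/2$, at least a quarter of the sessions in $\Omega$ are good.

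*Step 4: Good sessions predict the secrets.* Take the walk of a delivered packet, viewed as a traversal of $G_r$, and examine it recursively.

If a traversal of a copy of $G_j$ uses a reverse link of level $j$, declare its $m^j$ addresses *spoiled* and examine it no further. Otherwise, if $j\ge2$, property (a′) divides it into $m$ traversals of copies of $G_{j-1}$, which we examine in turn. A traversal that spoils a fraction $m^{j-r}$ of the addresses pays at least $m^{j-r}$, and these traversals are disjoint. The spoiled fraction is therefore at most the packet's payment.

At an unspoiled address $\mathbf i$, the walk stays in $V_{\mathbf i}(\omega)$ until it leaves the decision hub. By (a), it leaves by the open lane.

Now suppose that every choice of secrets admits a scheme of utility at least $(1-\varepsilon)U^*$ with $S,H\le m^r/64$. Select one for each choice, and draw the secrets uniformly. Let $\sigma_\omega$ be a header with expected payment at most $1/10$ if $\omega$ is good, and $\bot$ otherwise.

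Given $\sigma_\omega\ne\bot$ and $F_{\omega\mathbf i}$, we can simulate the packet until it first leaves $V_{\mathbf i}(\omega)$. If it leaves by a lane of the decision hub, guess that lane for $Z_{\omega\mathbf i}$. Otherwise guess lane 1. Averaged over good sessions and addresses, this guess is wrong with probability at most $1/10$.

The binary entropy function is concave, and its value at $1/10$ is below $1/2$. Since at least a quarter of the sessions are good, Fano's inequality shows that the left side of (4) is at least $m^r/8$.

On the right side, the header term is at most $4(m^r/64)+2$, because $|J|\le2|\Omega|$. By (6), $|V|\le|L|\le4m^{3r}W_r$, so $\sum_v\mathrm{Ent}(T_v)\le12m^{4r}W_r$. With $n=m^r$, $\gamma=m^{-5r}$ and $W_r$ secrets per address, the table term is at most $12$. Lemma 7 gives

$$m^r/8\le m^r/16+14,$$

which is false for $m\ge256$. $\square$

**Proof of Theorem 3:** Let $m$ be the largest power of two not exceeding $\min(\Lambda^{1/4},N^{1/C_1})$, and let

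$$r=\Big\lfloor\log_{C_1}\frac{\log N}{\log m}\Big\rfloor\ge1.$$

Then $m^{C_1^r}\le N$ and $r\le\log\log N$. Since $\Lambda\ge\log N$, the hypotheses of Lemma 9 hold for large $N$. Since $m\le\Lambda\le N$, we have $\log m=\Omega(\log\Lambda)$ and $r=\Omega(k)$. Hence $m^r/64=\Lambda^{\Omega(k)}$. $\square$
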